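# TRACING ONE CURVE IS AS HARD AS SOLVING ANY GRID MAZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hardness results for curve tracing allow lanes that cross or drawings with arbitrarily many components. We show that neither is needed. A local redrawing turns any $n\times n$ grid maze into an image of side $O(n^3)$ containing a single simple curve. Any coordinate sequence within Fréchet distance $1/3$ of that curve, in the unit square, reveals whether the maze is solvable. Tracing one curve and matching the ends of three disjoint curves are both equivalent, under constant-depth reductions, to undirected grid reachability. If $\mathsf{TC}^0\ne\mathsf{NC}^1$, no decoder with $\mathsf{TC}^0$ steps solves the matching task with logarithmically many tokens. We also determine when colors help, for boundedly many disjoint curves that are closed or end on the image frame. Each topological question about such drawings either has constant-depth circuits with parity gates or, from some fixed number of curves on, is equivalent to maze solving.

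## 1 INTRODUCTION

A vision-language model (VLM) can follow a curve by writing its coordinates one after another. Anonymous (2027) call this *Chain-of-Coordinates (CoC)* and prove that it beats direct answering, assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$. Their hard images have 120 lanes that cross at marked bridges. Their basic tracing theorem concerns a much simpler object, an isolated path that never touches itself. Their experiments add that distinct colors can make tracing unnecessary.

This leaves three questions about the reach of the separation. **RQ1.** Do crossings and distractor curves contribute to the difficulty? **RQ2.** Can a rough trace of one clean curve be produced in parallel? **RQ3.** Which color patterns permit a direct answer?

Following the wall of a maze is already a tracing problem without crossings. However, the other walls produce an unbounded number of closed contours. To merge these into one curve, it seems that one must find each contour and cut it exactly once, which is itself a maze problem. We avoid this with a rule that never identifies a contour: *at distance $h$ from the walls, head in direction $h\cdot90^\circ$.* A suitably started walk under this rule follows the wall, yet no walk can close up. The steps therefore form a forest, whose outline has no loops.

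The paper contributes the following results.

- We remove all loops from a maze by a local transformation, leaving three disjoint curves whose matching gives the answer (Section 4.1).
- We prove that tracing one simple curve, even with Fréchet error $1/3$, is equivalent to general maze solving under constant-depth reductions. The 120-lane problem in particular reduces to it (Section 4.2).
- We classify topological questions about boundedly many disjoint colored curves that are closed or end on the frame. For endpoint matching, the complexity can be read from the order of the colors around the frame (Section 4.3).

## 2 RELATED WORK

**Hardness of tracing.** The lower bounds of Anonymous (2027) and Zhang et al. (2026) draw products in nonsolvable groups as crossing lines. They obtain $\mathsf{NC}^1$-complete tasks through Barrington (1989). Our images have no crossings, and our tasks are complete for a problem that is $\mathsf{NC}^1$-hard and not known to lie in $\mathsf{NC}^1$.

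**Grid reachability.** The closest work is Allender et al. (2009). They prove that undirected grid reachability, its outdegree-one and indegree-one-outdegree-one versions, and evaluation of Hex boards are equivalent. These problems all allow arbitrarily many cycles and components. We add a single path to the list. For graphs given without a drawing, connectivity in a two-tree forest and order along a path are complete for logarithmic space (Cook & McKenzie, 1987; Etessami, 1997). Those reductions do not supply a crossing-free grid drawing.

**Winding and Euler numbers.** Our walk is related to Pledge's maze algorithm, which follows walls while counting turns (Abelson & diSessa, 1981). We store the counter as the distance from the wall. The link between the winding of tree branches and height functions appears in Kenyon et al. (2000).

Minsky & Papert (1969) showed that finite-order perceptrons recognize essentially no topological property beyond functions of the Euler number. Section 4.3 gives a counterpart for colored curves and constant-depth circuits. Its local move is the bypass of Honda (2000), which is known to preserve Euler characteristics (Mathews, 2012). Its proofs also borrow folding (Stallings, 1983) and the expansion of Magnus (1935).

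## 3 CURVES AND MAZES

**Pictures and images.** A *picture* is a finite set of disjoint simple polygonal curves in a square, each with a color from a fixed finite set. The boundary of the square is the *frame*. Curves meet the frame only at their ends, and never at a corner. Two pictures have the same *type* if an orientation-preserving homeomorphism of the square, fixing the lower left corner, carries one to the other and preserves colors.

An *image* is a picture whose curves run along unit lattice edges. It is encoded in $N$ bits by listing the color or absence of each edge. Fréchet distances are measured after scaling to $[0,1]^2$. Our lower bounds also hold in the pixel format of Anonymous (2027) (Appendix B.1).

**Mazes.** A maze $G$ is a subgraph of the grid on $\{0,\dots,n\}^2$. It is *solvable* if it connects $(0,0)$ to $(n,n)$. Write $\mathrm{MAZE}(G)\in\{0,1\}$ for the answer.

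We use the following result of Allender et al. (2009). Reachability between arbitrary vertices of an undirected grid graph is equivalent under $\mathsf{AC}^0$ reductions to deciding the winner of a filled Hex board, and is $\mathsf{NC}^1$-hard. Hex reduces to MAZE by drawing its cells as bricks and wiring two opposite sides to the two corners. Thus MAZE is equivalent to both problems.

**Computation model.** Circuits are nonuniform and have polynomial size. The class $\mathsf{AC}^0[2]\subseteq\mathsf{TC}^0$ allows constant depth with AND, OR, NOT and parity gates. A task is *maze-complete* if it and MAZE reduce to each other by $\mathsf{AC}^0$ circuits with oracle gates. Our hardness reductions make one query and are *local*: each output bit depends on $O(1)$ maze edges.

As in Anonymous (2027), a *decoder* is deterministic and has a fixed finite vocabulary. It computes each token from the image and the previous tokens in $\mathsf{TC}^0$.

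## 4 THEORETICAL ANALYSIS

We begin by converting a maze into three curves (Section 4.1). Connecting their ends in different ways yields the tracing lower bounds (Section 4.2). The same three curves then account for every hard question in the colored setting (Section 4.3).

### 4.1 LOOP REMOVAL

Let $u_0,u_1,u_2,u_3$ be the unit vectors east, north, west and south, with indices taken modulo 4. An integer function $h$ on a finite lattice box $B$ defines a walk that steps from $z$ to $z+u_{h(z)}$.

**Lemma 1** (No cycles)**.** *If $h$ differs by at most one at neighboring lattice points, every walk leaves $B$.*

*Proof.* Otherwise some walk contains a cycle of distinct points. Length two would require neighbors whose values differ by 2 modulo 4. A longer cycle is a simple closed polygon, so its signed turning angles sum to $\pm360^\circ$. But the turn on arriving at $z'$ from $z$ is $(h(z')-h(z))\cdot90^\circ$, and these terms sum to zero. □

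Given a maze $G$, set
$$J=4n(n+1)+1,\qquad M=8J,\qquad B=[-M,(2n+1)M]^2\cap\mathbb Z^2 .$$
Scale $G$ by $2M$. Add a ray going west from its lower left corner and a ray going east from its upper right corner. Let $W$ be the union of the scaled edges and the two rays, and define
$$h(z)=\min\{M,\ \operatorname{dist}_\infty(z,W)\}.\tag{1}$$
This function satisfies the hypothesis of Lemma 1.

**Lemma 2** (Wall following)**.** *Under (1), the walk from $y=(-M,-4J)$ begins with an eastward step. It leaves $B$ through the right side if $G$ is solvable, and through the left side above $y$ otherwise.*

*Proof sketch.* The walk runs parallel to a wall on its left. At an outer corner it overshoots by one unit, so $h$ rises and it turns left. At an inner corner $h$ falls and it turns right. It passes too few corners to touch the wall or drift away. Appendix A.1 checks each case. □

Consider the two matchings
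$$S_0=\{14,\,23,\,56\},\qquad S_1=\{12,\,36,\,45\}$$
of six points numbered counterclockwise around a disc.

**Theorem 3** (Three curves encode a maze)**.** *A local reduction maps each maze $G$ to a one-color image of side $O(n^3)$ that consists of exactly three disjoint curves. Their ends are six points of the frame that depend only on $n$, and their matching is $S_{\mathrm{MAZE}(G)}$.*

*Proof sketch.* Surround $B$ by two paths that catch all departing walks. By Lemma 1, these paths and the steps of the walks form two trees. Lemma 2 identifies the tree containing $y$. The three curves are the outline of the forest. Appendix A.2 gives the drawing. □

### 4.2 TRACING A SINGLE CURVE

A *site* is a disc inside the square that meets a picture in three arcs of one color, matched as $S_0$ or $S_1$. *Switching* the site replaces one matching by the other.

**Lemma 4** (Substitution)**.** *Let $P_0,P_1$ be fixed pictures that differ by switching one site. A local reduction maps each maze $G$ to an image of side $O(n^3)$ with the type of $P_{\mathrm{MAZE}(G)}$.*

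*Proof.* Number the pictures so that $P_b$ contains $S_b$. The other numbering is handled by reflecting the image of Theorem 3, since reversing the order of the six ends exchanges $S_0$ and $S_1$.

Draw the common part on a lattice, with a square site. Enlarge it by an integer factor $\Theta(n^3)$, so that the site holds the image of Theorem 3 with an equally wide margin. Join the two sets of six ends by disjoint lattice paths through the margin, chosen independently of $G$. The site now contains three arcs with the required matching and nothing else, which determines the type. □

**Theorem 5** (Few curves suffice)**.** *The following tasks are maze-complete on one-color images containing only the stated disjoint curves:*

- *(a) matching the ends of three curves that end on the frame;*
- *(b) matching the ends of two curves, with one of the four ends off the frame;*
- *(c) deciding whether there is one closed curve or three;*
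- *(d) given one open curve and its starting point, producing a polynomial-length CoC within Fréchet distance $1/3$ of it.*

*Proof sketch.* Each task comes from a fixed wiring around one site. For (d), join 3 to 4 and 6 to 1, and stretch these connections toward opposite corners. The result is always a single curve, and the maze decides which corner it visits first. Appendix B.2 proves both directions. □

The numbers of curves cannot be reduced if $\mathsf{TC}^0\ne\mathsf{NC}^1$. Matching is trivial for one curve. Task (a) with two curves, and task (c) with "two" in place of "three", are in $\mathsf{AC}^0[2]$ by Section 4.3. For scale in (d), the center of the square alone is within distance $0.71$ of every curve.

**Corollary 6** (Decoding)**.** *For each of (a)–(c), a decoder with $O(\log N)$ intermediate tokens exists if and only if $\mathrm{MAZE}\in\mathsf{TC}^0$. Task (d) has $\mathsf{TC}^0$ circuits under exactly the same condition. All four are therefore impossible if $\mathsf{TC}^0\ne\mathsf{NC}^1$.*

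*Proof.* We use the enumeration argument of Li et al. (2024). A decoder with $O(\log N)$ tokens has polynomially many possible transcripts. Checking all their tokens in parallel gives a $\mathsf{TC}^0$ circuit. Conversely, a $\mathsf{TC}^0$ circuit is a decoder that answers at once. Now apply Theorem 5 and the $\mathsf{NC}^1$-hardness of MAZE. □

Theorem 2 of Anonymous (2027) traces any of these open curves exactly, one pixel at a time. The advantage of sequential generation thus already appears on the simplest inputs covered by that theorem.

### 4.3 COLOR SHORTCUTS

Throughout this subsection, each curve is closed or has both ends on the frame. The *terminal word* $w$ lists the colors of the ends counterclockwise from the lower left corner.

**Addresses.** Let $\Gamma$ be the group generated by the colors, with relations $c^2=1$. Its elements are *reduced words*, which have no two equal adjacent letters. Its Cayley graph, with edges $\{g,gc\}$, is a tree.

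The curves cut the square into regions. The *address* of a region is the product in $\Gamma$ of the colors crossed by a path from the lower left corner to that region. Every curve separates the square, so the adjacency graph of the regions is a tree and the address does not depend on the path.

The addresses that occur form a subtree $A(P)$ of the Cayley graph. For $g\in A(P)$, let $\chi_g(P)$ be the sum of the Euler characteristics of the closed regions with address $g$. The *signature* of $P$ is $A(P)$ together with these integers. For closed curves of one color, it records the Euler number of the regions at odd depth and whether the picture is blank.

**Proposition 7** (Computing the signature)**.** *For fixed $k$, the signature of an image with at most $k$ curves is computable in $\mathsf{AC}^0[2]$.*

*Proof sketch.* An address is the longest reduced word that occurs an odd number of times as a subsequence of the colors crossed. Euler characteristics are then obtained by counting cells. See Appendix C.1. □

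**Proposition 8** (Switching classes)**.** *Two pictures with the same terminal word have equal signatures if and only if their types are connected by a sequence of switches.*

*Proof sketch.* A switch can reconnect two facing strands of one color, at the price of creating a small circle. Such reconnections lead to a normal form, and the integers $\chi_g$ force the extra circles to cancel. See Appendix C.2. □

A *topological question* assigns an answer in $\{0,1\}$ to every type with a given terminal word.

**Theorem 9** (Dichotomy)**.** *Fix a finite color set, a terminal word, and a topological question $\Phi$.*

- *(i) If $\Phi$ is a function of the signature, then for every fixed $k$ it is in $\mathsf{AC}^0[2]$ on images with at most $k$ curves.*
- *(ii) Otherwise, for every sufficiently large fixed $k$, it is maze-complete on these images.*

*Proof.* Part (i) follows from Proposition 7, since finitely many signatures occur. For (ii), take two pictures with equal signatures and different answers. Along the sequence given by Proposition 8, some switch changes the answer. Lemma 4 gives hardness once $k$ bounds the numbers of curves on both sides of that switch. Appendix B.2 computes the entire type with a maze oracle. □

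**Endpoint matching.** The word $w=w_1\cdots w_m$ of a picture describes a closed walk in the Cayley tree. *Label* end $i$ by the edge $\{w_1\cdots w_{i-1},\,w_1\cdots w_i\}$. Let $\mu(w)$ be the largest number of ends with a common label. This number is even.

**Theorem 10** (When colors reveal the matching)**.** *Fix the terminal word $w$ of some picture. On images with this word and no closed curves, endpoint matching is in $\mathsf{AC}^0[2]$ if $\mu(w)\le4$. It is maze-complete if $\mu(w)\ge6$.*

*Proof sketch.* Both ends of a curve have the same label. The signature distinguishes the two matchings of four ends, whereas six ends can be wired to a site. See Appendix C.3. □

For example, $rrbrrbrr$ and $rrbbrrrr$ both describe three red curves and one blue curve. The first has $\mu=4$ and admits a direct answer. The second has $\mu=6$ and encodes arbitrary mazes.

## 5 CONCLUSION

Up to constant-depth reductions and polynomial enlargement, one simple curve carries the full difficulty of undirected grid reachability. For boundedly many disjoint curves that are closed or end on the frame, the signature identifies the topological questions that escape this difficulty.

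These are worst-case results about long, tightly wound curves, and they do not predict accuracy on a benchmark. The color classification does not cover crossings or free ends. Whether MAZE lies in $\mathsf{NC}^1$ is not settled here. By Theorem 5, deciding it for a single curve would be enough.

## A THE MAZE CONSTRUCTION

### A.1 Proof of Lemma 2

A *dart* is a directed edge of $W$ of length $2M$, with the rays also divided into such edges. Suppose a dart $e$ arrives at a vertex $v$ with heading $u_d$. Its *successor* $e'$ leaves $v$ with heading $u_{d+\tau}$, where $\tau$ is the first of $-1,0,1,2$ for which that edge is present. This takes the next edge counterclockwise around $v$, so the successor map is injective.

For an integer $r\equiv d\pmod4$, define the checkpoint
$$c(e,r)=\operatorname{midpoint}(e)+r\,u_{d-1}.$$
It lies $r$ units to the right of the dart.

**Lemma A.1** (Passing one vertex)**.** *If $2\le r\le M-2$, the walk from $c(e,r)$ reaches $c(e',r+\tau)$. It stays in $v+[-M,M]^2$ and avoids $W$. Its steps at the two checkpoints are parallel to $e$ and $e'$, in the same directions.*

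*Proof.* Translate and rotate so that $v=0$ and $e$ points east. The values $h=r-1,r,r+1,r+2$ now mean south, east, north and west.

Edges not incident to $v$ are at distance at least $M$ from $[-M,M]^2$, so they do not affect (1) there. At $(a,b)$ in this square, the distances to the four possible incident edges are
$$d_{\rm W}=\max(|b|,a),\quad d_{\rm E}=\max(|b|,-a),\quad d_{\rm S}=\max(|a|,b),\quad d_{\rm N}=\max(|a|,-b).$$
The west edge is present. The walk starts at $(-M,-r)$. On the row $b=-r$ with $a\le-r$, we have $d_{\rm W}=r$, and the other distances are at least $r$. So the walk reaches $(-r+1,-r)$.

*South edge present.* On $a=-r+1$, $b\le-r$, we have $d_{\rm S}=r-1$, and the other distances are at least $r$. The walk goes south to $(-r+1,-M)=c(e',r-1)$.

*South absent, east present.* On the whole row $b=-r$, we have $\min(d_{\rm W},d_{\rm E})=r$ and $d_{\rm N}\ge r$. The walk goes east to $(M,-r)=c(e',r)$.

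*South and east absent, north present.* On $b=-r$ we have $h=r$ up to $a=r$, so the walk reaches $(r+1,-r)$. On $a=r+1$, $b\ge-r$, we have $d_{\rm N}=r+1\le d_{\rm W}$. The walk goes north to $(r+1,M)=c(e',r+1)$.

*Only the west edge present.* The walk again reaches $(r+1,-r)$. On that column $h=r+1$ up to $b=r+1$, so it reaches $(r+1,r+2)$. On $b=r+2$, $a\le r+1$, we have $h=r+2$. The walk goes west to $(-M,r+2)=c(e',r+2)$.

In every case $h\ge1$ along the route. Since $W$ is a union of lattice edges, the route avoids it. □

*Proof of Lemma 2.* Let $e_1$ be the dart of the west ray that enters the maze. Then $y=c(e_1,4J)$. Take successors until a dart leaves the maze along a ray.

The intermediate darts belong to the maze. They are distinct, because injectivity would turn a repetition into a return to $e_1$. The maze has at most $J-1$ darts, so the sequence ends after at most $J$ steps. Each step changes $r$ by a number between $-1$ and $2$. Hence $r$ stays in $[3J,6J]$, and Lemma A.1 applies throughout. All the squares involved lie within the box spanned by $B$.

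If the last dart is on the east ray, the walk reaches the right side of $B$ and steps east. The darts connect the two corners, so $G$ is solvable.

If the last dart is on the west ray, the walk reaches $(-M,r)$ with $r>0$ and steps west. It has then joined points immediately below and above the west ray without meeting $W$. A solution path together with the two rays would separate these points. So $G$ is not solvable. □

### A.2 Proof of Theorem 3

*The forest.* Enlarge $B$ by one unit on each side, and consider the boundary cycle of the enlarged box. Delete its upper right corner and the point $y'=y-(1,0)$. Two paths remain. Let $X$ be the one containing the bottom and right sides, and $Z$ the one containing the top.

No step from $B$ enters a deleted point. The corner has no neighbor in $B$, and the only neighbor of $y'$ in $B$ is $y$, which steps east.

Add the edge from $z$ to $z+u_{h(z)}$ for every $z\in B$. By Lemma 1, every walk reaches $X$ or $Z$. Adding the points in increasing order of the number of steps needed attaches each as a new leaf. The graph therefore consists of exactly two trees. Attach $y'$ to $y$ as one more leaf. By Lemma 2, $y'$ lies in the tree of $X$ exactly when $G$ is solvable.

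*The curves.* Put the frame one unit beyond the boundary cycle. Extend unit edges west to the frame from
$$y'+(0,1)\in Z,\qquad y',\qquad y'-(0,1)\in X.$$
Scale by four, and take the closed $\ell_\infty$-neighborhood of radius one of each tree within the square. These neighborhoods are disjoint discs with lattice boundaries. They meet the frame in three intervals, whose ends we number $(1,2)$, $(3,4)$, $(5,6)$ from top to bottom.

Draw the boundaries of the discs, omitting these intervals. If $G$ is solvable, one disc meets the first interval and the other meets the last two. The resulting arcs are $12$, $36$ and $45$. Otherwise one disc meets the first two intervals, and the arcs are $14$, $23$ and $56$. No other curve is drawn.

*Size and locality.* The side is $O(nM)=O(n^3)$. Each value $h(z)$ depends only on the at most four maze edges at a nearest scaled maze vertex. Each output edge depends on $O(1)$ values of $h$. □

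## B CONSEQUENCES FOR TRACING

### B.1 Pixel format

Anonymous (2027, Equation 2) require that, among the eight neighbors of a path pixel, only its predecessor and successor be occupied. Given one of our images, scale it by four and occupy the lattice points on its curves. Then erase each point at which a curve turns.

The two neighbors of an erased point are diagonal neighbors of each other, and nonincident original edges are at least four pixels apart. The requirement therefore holds. This conversion is local and moves each curve by at most one pixel in Fréchet distance, which the inequalities below tolerate for large $n$.

### B.2 Proof of Theorem 5

*Hardness of (a)–(c).* Part (a) is Theorem 3. For the others, apply Lemma 4 to the following wirings outside a site.

For (b), leave end 2 free, join 1 to 3 around it, and extend 4, 5 and 6 to the frame. State $S_0$ gives two curves with matching $\{24,56\}$. State $S_1$ gives two curves with matching $\{26,45\}$.

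For (c), join the ends outside the site according to $S_0$. State $S_0$ gives three closed curves. State $S_1$ gives the single closed curve $1,2,3,6,5,4$.

*Hardness of (d).* On the unit square put $t(a,b)=a+b-1$. Place the site and two short stubs at ends 2 and 5 near the center, within $|t|\le0.01$. Join 3 to 4 by an arc that stays in $t\ge-0.01$ and reaches $t\ge0.98$. Join 6 to 1 by an arc that stays in $t\le0.01$ and reaches $t\le-0.98$.

Choose this drawing with axis-parallel segments and rational vertices. The proof of Lemma 4 then preserves its normalized geometry outside the site. Starting at the stub of end 2, the single curve passes the ends in the order
$$2,3,4,1,6,5\quad\text{in state }S_0,\qquad\qquad 2,1,6,3,4,5\quad\text{in state }S_1 .$$

Take any polyline within Fréchet distance $1/3$. There is an order-preserving matching of it with the curve under which $t$ differs by less than $0.48$.

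In state $S_0$, the curve stays in $t\ge-0.01$ until it reaches $t\ge0.98$. The polyline therefore stays in $t>-1/2$ until it reaches a point with $t>1/2$. The segment containing that point has an endpoint with $t>1/2$. Thus the first vertex with $|t|>1/2$ exists and has $t>0$. Symmetrically, it has $t<0$ in state $S_1$. For coordinates written in a fixed radix, an $\mathsf{AC}^0$ circuit finds this vertex and its sign.

*Upper bounds.* Grid reachability queries determine which drawn edges belong to the same curve. This solves (a)–(c).

For (d), a point $p$ precedes another point $q$ exactly when deleting $p$ separates $q$ from the start, with the start itself placed first. Ask these queries in parallel and count the predecessors of each point. Counting is in $\mathsf{NC}^1$, so it also reduces to MAZE. The ranks give the exact trace.

*Types of colored images.* For Theorem 9, also query the grid of unit cells, joined across blank edges, to identify the regions. There are at most $k$ curves and $k+1$ regions. An $\mathsf{AC}^0$ circuit can list them by their first edges or cells and record their colors, adjacencies and contacts with the frame. This gives the matching of the ends and the colored nesting of closed curves in each piece cut out by the arcs. By the Schoenflies theorem, these data determine the type. □

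## C COLORED CURVES

### C.1 Proof of Proposition 7

*Addresses.* The region tree has at most $k$ edges, so every address has length at most $k$. Consider the algebra over $\mathbb F_2$ with noncommuting generators $X_c$ and relations $X_c^2=0$. Its basis is indexed by reduced words. Since $(1+X_c)^2=1$, the assignment $c\mapsto1+X_c$ defines a homomorphism from $\Gamma$ to its units.

In the image of any word, the coefficient of a reduced word $d$ is the parity of the number of occurrences of $d$ as a subsequence. In the image of a reduced word $g$, the unique longest term is $g$ itself. So a word representing an address reduces to the longest reduced word of length at most $k$ that occurs in it an odd number of times.

For each cell, apply this to the route along the bottom row and then up its column. There are constantly many candidates $d$. Each test is a parity of polynomially many conjunctions. This computes all addresses, and hence $A(P)$.

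*Euler characteristics.* Distinct regions with the same address have disjoint closures. Therefore $\chi_g$ is the number of vertices, minus edges, plus cells, in the union of the closed cells with address $g$.

It lies in $[-k,k+1]$, so it is determined modulo a fixed power of two. Bit $i$ of a count $m$ equals $\binom m{2^i}\bmod2$. For fixed $i$ this is again a parity of polynomially many conjunctions. □

### C.2 Proof of Proposition 8

Write $\approx$ for the equivalence relation generated by equality of types and switches.

*Invariance.* Addresses outside a site can be computed along paths that avoid it, so switching does not change them. Every region has points outside the site. Hence $A(P)$ is preserved.

Both $S_0$ and $S_1$ cut the site into four discs, two for each of its two addresses. These are glued to the outside along the same six intervals. Inclusion–exclusion shows that every $\chi_g$ is preserved.

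*Saddles and bubbles.* A *bubble* is a small empty closed curve. Let $\sigma$ be an arc through a region of address $g$, with both ends on curves of color $c$. The *saddle* along $\sigma$ cuts the curves at these ends and reconnects them by two parallel copies of $\sigma$. It preserves $A(P)$. We claim:

> $(*)$ Performing the saddle and adding a bubble of color $c$ beside it, at address $g$, is a switch supported near $\sigma$.

To see this, cap ends 1 and 2 of a site just outside it. State $S_0$ becomes the two strands $34$ and $56$. State $S_1$ becomes the strands $36$ and $45$ together with a bubble. The bubble lies in a part of the region that separated $34$ from $56$. This proves $(*)$.

For the converse direction of the proposition, fix $w$ and $A=A(P)$. For an edge $\{g,gc\}$ of $A$, let $P+[g,c]$ denote $P$ with a bubble of color $c$ added at address $g$.

*Step 1: the position of a bubble does not matter.* Join two points of address $g$ by a simple path transverse to the curves. Its color word equals 1 in $\Gamma$. If the word is nonempty, it has two equal adjacent letters. Apply $(*)$ along the part of the path between those crossings, keeping the new bubble off the path. This removes both crossings.

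Repeat until the path is clear. Slide the given bubble along it, and undo the switches in reverse order. Thus the class of $P+[g,c]$ is independent of the chosen point.

Since the point can be chosen outside any given site, adding $[g,c]$ is well defined on classes. These additions commute.

*Step 2: opposite bubbles cancel.* Some curve separates addresses $g$ and $gc$. Apply $(*)$ to a short arc on its $g$ side with both ends on that curve. The saddle splits off a bubble lying at address $gc$. Hence
$$P\approx P+[gc,c]+[g,c].$$
After orienting the edges of $A$, we obtain an action of $\mathbb Z^{E(A)}$ on the classes with word $w$ and address set $A$. By $(*)$, saddles preserve its orbits.

*Step 3: there is one orbit.* The word $w$ equals 1 in $\Gamma$. Fix a sequence of deletions of equal adjacent letters that empties it.

For the first deletion, perform a saddle just inside the frame between the two corresponding strands. This leaves a short arc joining their ends. Set aside the half-disc it cuts off, and continue in the remaining disc. We end with an arc system that depends only on $w$. All closed curves lie in the remaining disc, which contains the lower left corner.

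Within this disc, whenever two distinct closed curves of one color border a common region, merge them by a saddle. The number of curves falls, so the process stops. At that point the curves bordering any region have distinct colors. The colored containment tree thus embeds, by addresses, as a subtree of $A$ containing 1.

Add bubbles for the missing edges of $A$, working outward from the root. The containment tree is now $A$. The resulting type depends only on $w$ and $A$.

*Step 4: the signature determines the class.* Let $P,P'$ have the same terminal word and signature. By Step 3, $P'\approx P+z$ for some $z\in\mathbb Z^{E(A)}$.

Adding $[g,c]$ lowers $\chi_g$ by one and raises $\chi_{gc}$ by one. By invariance, $z$ is therefore a flow on $A$ with zero net inflow at every vertex. Removing leaves one at a time shows that such a flow on a tree is zero. Hence $P'\approx P$. □

### C.3 Proof of Theorem 10

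The two sides of a curve have the addresses found on the two sides of either of its ends. So both ends have the same label.

*The case $\mu(w)\le4$.* A label carried by two ends determines their pairing. Suppose a label $e$ is carried by $i_1<i_2<i_3<i_4$. Let $A_e$ be the component of the Cayley tree, with $e$ removed, that does not contain 1.

The closed regions with addresses in $A_e$ form two components if the matching is $\{i_1i_2,i_3i_4\}$. They form one component if it is $\{i_1i_4,i_2i_3\}$.

Every region is a disc, and the regions are adjacent along a tree. The number of components therefore equals $\sum_{g\in A_e}\chi_g$ minus the number of curves whose labels are edges within $A_e$. The second quantity is fixed by $w$, and Proposition 7 computes the first.

*The case $\mu(w)\ge6$.* Choose a label $e$ carried by at least six ends. Between cyclically consecutive traversals of $e$, the closed walk of $w$ returns to the same vertex of the Cayley tree. Each intervening subword thus equals 1 in $\Gamma$. Match its ends by successively deleting equal adjacent letters, and draw these arcs near the frame.

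Wire six consecutive ends with label $e$ to a site, and join the remaining ends with that label in consecutive pairs. Both states of the site give pictures with word $w$ and no closed curves, and their matchings differ. Lemma 4 proves hardness. Reachability queries between the ends give the upper bound. □
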